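# On the Robustness of Depth Efficiency: A Tensor Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen, Sharir and Shashua proved that almost every deep convolutional arithmetic circuit on $N$ inputs can be reproduced by a shallow circuit only if the latter has at least $r^{N/2}$ channels, where $r$ is the smaller of the deep circuit's first two widths. Their theorem does not quantify the error of a narrower shallow circuit, and it requires all layers to be generic. We strengthen it in both respects. Once the first $\log_2\log_2 w+O(1)$ layers of a width-$w$ circuit are random, *every* choice of the remaining layers gives a function on which all shallow circuits of subexponential size have relative error $1-e^{-\Omega(N)}$. This holds for any weight density, with or without sharing. With $O(\log\log)$ many Gaussian layers, a constant error already requires $\Omega(r)^{N/2}$ channels. For wide circuits this bound is essentially squared if the shallow circuit does not rely on large cancellations. For orthogonal weights we determine the limiting error of the best shallow approximation exactly.

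## 1 Introduction

A network architecture is *depth efficient* if it computes, at polynomial size, functions for which a shallow network needs super-polynomial size. Cohen, Sharir and Shashua (2016) showed that for convolutional arithmetic circuits this is the typical situation. They identified shallow circuits with CP decompositions and deep circuits with Hierarchical Tucker (HT) decompositions. They then proved that for almost all weights, an HT tensor of order $N$ has CP-rank at least $r^{N/2}$. Here $r=\min\{r_0,M\}$, with $M$ the width of the representation layer and $r_0$ that of the first hidden layer.

Two gaps separate this theorem from the use of a network in learning. The first concerns accuracy. The theorem shows that a small shallow network has positive error, but is consistent with that error being exponentially small. The second concerns the weights. Trained weights are selected rather than sampled, so they may lie in the exceptional set of measure zero. Later extensions of the theorem (Cohen and Shashua, 2017; Buczyńska, 2018; Khrulkov et al., 2018) also derive their generic guarantees from exact matrix ranks, with all weights in general position.

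In this paper we split a deep circuit into a *stem*, made of its first few layers, and a *head*, made of all the others. Our main result (thm. 1 and corollary 1) is that *a random stem forces every head to compute a function that is almost orthogonal to all shallow networks of subexponential size*. The head may be chosen after seeing the stem, and may have any size. If the hidden width is at most $M$, a stem of three layers suffices.

We then determine how wide the shallow network must be. For Gaussian stems (thm. 2), the base $r$ of the original bound survives up to a constant factor, and without sharing this factor tends to one for wide stems. If the shallow network's terms have bounded total energy, the bound improves from $\Omega(M)^{N/2}$ to $\Omega(M)^N$. For orthogonal weights (thm. 3), the optimal error drops from one to zero along a Gaussian curve, at a location that we compute.

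Sec. 2 fixes notation and sec. 3 describes the networks. Sec. 4 states the results and outlines their proofs, and sec. 5 discusses their scope. App. A treats other widths and depths, app. B contains the full proofs, and app. C reviews related work.

## 2 Preliminaries

All tensors are real, $\|\cdot\|$ is the Euclidean (Frobenius) norm, and $[n]=\{1,\dots,n\}$. Logarithms are natural unless a base is shown. The *CP-rank* of a tensor is the least number of rank-1 tensors $\mathbf v_1\otimes\cdots\otimes\mathbf v_N$ that sum to it. For $\mathcal A\neq0$, the relative squared error of the best $Z$-term approximation is
$$\operatorname{err}_Z(\mathcal A):=\inf\left\{\frac{\|\mathcal A-\mathcal B\|^2}{\|\mathcal A\|^2}\;:\;\mathcal B\text{ has CP-rank at most }Z\right\}.$$
The choice $\mathcal B=0$ gives error $1$, so a value near $1$ means that $Z$ terms are hardly better than none.

The *matricization* $[\mathcal A]$ of an even-order tensor has rows indexed by the odd modes and columns by the even modes. For even-order tensors, $[\mathcal A\otimes\mathcal B]=[\mathcal A]\odot[\mathcal B]$, where $\odot$ is the Kronecker product. The rank of $[\mathcal A]$ is at most the CP-rank of $\mathcal A$.

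We write $\|X\|_4^4=\operatorname{tr}(XX^\top XX^\top)$ for the sum of the fourth powers of the singular values of a matrix $X$. By Cauchy–Schwarz, the $Z$ largest squared singular values sum to at most $\sqrt Z\,\|X\|_4^2$. The Eckart–Young theorem therefore gives
$$\operatorname{err}_Z(\mathcal A)\ \ge\ 1-\sqrt{Z\cdot\|[\mathcal A]\|_4^4\,/\,\|\mathcal A\|^4}.\tag{1}$$

"Almost every" refers to Lebesgue measure. The letters $c,C$ denote positive universal constants, whose values may change between occurrences.

## 3 Convolutional Arithmetic Circuits

We use the models of Cohen et al. (2016). An input consists of $N=2^L$ patches $\mathbf x_1,\dots,\mathbf x_N$. Given representation functions $f_1,\dots,f_M$, a coefficient tensor $\mathcal A\in(\mathbb R^M)^{\otimes N}$ defines the score function
$$h(\mathbf x_1,\dots,\mathbf x_N)=\sum_{d_1,\dots,d_N=1}^M\mathcal A_{d_1\dots d_N}\prod_{i=1}^Nf_{d_i}(\mathbf x_i).$$

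### 3.1 Shallow Network as a Sum of Rank-1 Tensors

*CP model* has one hidden layer with $Z$ channels, followed by global product pooling and a linear output. Its coefficient tensors are exactly those of CP-rank at most $Z$.

### 3.2 Deep Network as a Stem and a Head

*HT model* has $L$ hidden layers, of widths $r_0,\dots,r_{L-1}$, and implements a case of the format of Hackbusch and Kühn (2009). Start from the standard basis vectors $\pi^{0,j,\alpha}=\mathbf e_\alpha\in\mathbb R^M$ for $j\in[N]$. For $l=0,\dots,L-1$ and $\gamma\in[r_l]$, a convolution and a pooling step produce
$$\phi^{l,j,\gamma}=\sum_\alpha a^{l,j,\gamma}_\alpha\,\pi^{l,j,\alpha},\qquad \pi^{l+1,j,\gamma}=\phi^{l,2j-1,\gamma}\otimes\phi^{l,2j,\gamma}.\tag{2}$$
The output is $\mathcal A=\sum_\alpha a^L_\alpha\,\pi^{L,1,\alpha}$.

Fix $\ell\le L$. The *stem* consists of the weights $\mathbf a^{l,j,\gamma}$ with $l<\ell$, and the *head* consists of the rest. The stem acts separately on $m=N/k$ *blocks* of $k=2^\ell$ consecutive patches. Define
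$$U^{l,j}:=\operatorname{span}_\alpha\{\pi^{l,j,\alpha}\},\qquad \mathcal U:=U^{\ell,1}\otimes\cdots\otimes U^{\ell,m}.$$
Whatever the widths and weights of the head, the output lies in $\mathcal U$.

### 3.3 Shared Coefficients

Weights are *shared* if $\mathbf a^{l,j,\gamma}$ does not depend on $j$. All blocks of a shared stem are identical, so its number of parameters does not grow with $N$. We never impose sharing on the head or on the shallow network.

## 4 Theorems of Robust Network Capacity

In this section $M\ge2$, all stem layers have the same width $w\ge2$, and $r=\min\{w,M\}$. Let
$$d_1=r,\qquad d_{l+1}=\min\{w,\ d_l(d_l+1)/2\},\qquad s=\min\{l:d_l=w\}.$$
If $w\le M$ then $s=1$. In general $d_l\ge\min\{w,\,2\cdot3^{2^{l-3}}\}$ for $l\ge3$, so $s\le\log_2\log_2w+4$.

**Theorem 1.** *Let $s+2\le\ell\le L$. For almost every stem, shared or not, there are numbers $\kappa_1,\dots,\kappa_m\in(0,1)$ such that every nonzero $\mathcal A\in\mathcal U$ satisfies the following.*

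*(a) The CP-rank of $\mathcal A$ is at least $r^{(1-2^{s-\ell})N/2}$.*

*(b) With $\rho:=(\kappa_1\cdots\kappa_m)^{-2/N}>1$, for every $Z$,*
$$\operatorname{err}_Z(\mathcal A)\ \ge\ 1-\sqrt{Z/\rho^{N/2}}.$$

*Each $\kappa_j$ is a function of the weights of block $j$ alone, and this function does not depend on $j$ or $N$.*

For score functions, the theorem has the following consequence.

**Corollary 1.** *Fix linearly independent $f_1,\dots,f_M\in L^2$, a width $w$, and $\ell=s+2$. Draw the stem weights independently from any fixed distribution with a density. Then there is $b>0$, independent of $N$, such that with probability at least $1-e^{-bN}$ the following holds. For every score function $h$ of HT model with this stem, every $Z$, and all $g_{z,i}\in L^2$,*
$$\Big\|h-\sum_{z=1}^Z\prod_{i=1}^Ng_{z,i}(\mathbf x_i)\Big\|_{L^2}^2\ \ge\ \big(1-\sqrt Z\,e^{-bN}\big)\,\|h\|_{L^2}^2 .$$
*For a shared stem the inequality holds with probability one, with $b>0$ depending on the sampled stem but not on $N$.*

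Two features of these statements cannot be avoided.

- **The rate depends on the weight distribution.** All-ones weights give a rank-1 tensor, so for a given $N$, a density concentrated near them makes $\operatorname{err}_1$ arbitrarily small.
- **For fixed $M$, the depth of the stem is optimal up to an additive constant.** Suppose $w\ge M^{2^\ell}$. Then at each stem level, $w$ generic products span all the products available at that level. Hence $U^{l,j}$ contains $\mathbf e_1^{\otimes2^l}$ for all $l\le\ell$, and a head can output a rank-1 tensor.

Our second theorem evaluates $\rho$ for Gaussian weights.

**Theorem 2.** *In the setting of thm. 1, let the stem weights be independent standard Gaussians, and assume $2^\ell\ge\log_2^2(wM)$. For $t\ge1$, put $\delta=2t^{-c}$ if the stem is shared and $\delta=(2t^{-c})^m$ otherwise.*

*(a) With probability at least $1-\delta$, we have $\rho\ge r/t$.*

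*(b) Without sharing, as $N\to\infty$ with $M,w,\ell$ fixed, $\rho$ converges in probability to a constant that is at least*
$$\frac{Mw}{M+w}\,\exp\left(-\frac Cw-C\,\frac{\log_2^2(wM)+\ell\log_2w}{2^\ell}\right).$$

*(c) Suppose $w\ge M^2$. With probability at least $1-\delta$, for all $\mathcal A\in\mathcal U$, all $\beta>0$, and all rank-1 tensors $\mathcal B_1,\dots,\mathcal B_Z$ with $\sum_z\|\mathcal B_z\|^2\le\beta^2\|\mathcal A\|^2$,*
$$\Big\|\mathcal A-\sum_z\mathcal B_z\Big\|^2\ \ge\ \Big(1-2\beta\sqrt{Z\,(t/M)^N}\Big)\|\mathcal A\|^2 .$$

If $w$ and $M$ are polynomial in $N$, the stem needs only $O(\log\log N)$ of the $\log_2N$ layers.

The bounds are close to the best possible. Expanding in the rank-1 tensors $\bigotimes_j\pi^{1,j,\alpha_j}$ shows that every element of $\mathcal U$ has CP-rank at most $w^{N/2}$. So for $w\le M$, the base in (a) is optimal up to the factor $t$. The bound in (b) is $(1-o(1))\,r$ when $w\gg M$ or $M\gg w\gg1$, provided $2^\ell\gg\log^2(wM)$. In (c), the standard basis gives an exact expansion with $\beta=1$ and $Z\le M^N$, so the base is again optimal up to $t$.

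When all layers are orthogonal, the approximation problem can be solved exactly. Call HT model *orthogonally initialized* if:

- all hidden widths equal $r$, with $2\le r\le M$;
- for each $j$, the vectors $\{\mathbf a^{0,j,\gamma}\}_\gamma$ are orthonormal;
- for $1\le l<L$, the matrices $W^{l,j}$ with rows $\mathbf a^{l,j,\gamma}$ are independent Haar orthogonal matrices;
- $\mathbf a^L$ is an independent uniform unit vector.

For independent uniform unit vectors $\mathbf u,\mathbf u'\in\mathbb R^r$, set
$$Q=\sum_{\alpha=1}^r(u_\alpha u'_\alpha)^2,\qquad \mu=-r\,\mathbb E[Q\log Q],\qquad \sigma^2=r\,\mathbb E[Q\log^2Q]-\mu^2 .$$

**Theorem 3.** *Fix $r\ge2$ and $\tau\in\mathbb R$. Let $\mathcal A$ be generated by an orthogonally initialized HT model, and let $n=N/2\to\infty$. If $\log Z=n\mu+\tau\sigma\sqrt n+o(\sqrt n)$, then*
$$\mathbb E\operatorname{err}_Z(\mathcal A)\ \longrightarrow\ 1-\Phi(\tau),$$
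*where $\Phi$ is the standard normal distribution function. Moreover $0<\sigma<\infty$ and*
$$1<\frac{(r+2)^2}{r+8}\le e^\mu<r .$$

Thus every fixed error in $(0,1)$ costs $e^{\mu N/2+O(\sqrt N)}$ channels. The base $e^\mu$ lies strictly between $r-4$ and $r$. In particular, approximation is exponentially cheaper than exact realization, so some loss in the base is necessary.

### 4.1 Proof Sketches

By eq. 1, thm. 1(b) asks for an upper bound on $\|[\mathcal A]\|_4^4/\|\mathcal A\|^4$ that is uniform over $\mathcal U$. We use a quantity $\kappa(U)$, taken from Giovannetti, Lloyd and Ruskai (2005), that bounds this ratio on a matrix space $U$ and is multiplicative under Kronecker products. We show that $\kappa(U)<1$ whenever all nonzero matrices in $U$ have rank above $\dim U$. We then show that along a generic stem the *minimum* rank in $U^{l,j}$ grows doubly exponentially, while the dimension stays at most $w$. The same argument gives part (a).

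For thm. 2 we follow three statistics up the tree: a fourth moment, the trace of a Gram matrix, and its condition number. After normalization, the first two lose a constant factor per node. The condition number loses a factor polynomial in $w$ and $M$ per node. The key point is to pay this only on one small subtree and on the path from it to the top of the block.

In thm. 3, orthogonality makes the singular value decomposition of $[\mathcal A]$ a CP decomposition. Each squared coefficient is distributed as a product of independent variables, and the central limit theorem applies after a change of measure.

### 4.2 Generalization

App. A extends thm. 1(b) to unequal widths, including widths that double at each layer. It also replaces the shallow network in thms. 1(b) and 3 by a truncated network with several hidden layers.

## 5 Discussion

The depth efficiency of convolutional arithmetic circuits does not come from numerically negligible components. For random stems, almost all of the function's norm is out of reach of small shallow networks. Nor can it be undone by training the head: as long as the stem is frozen, the lower bounds hold for every nonzero function the network can compute. This is also a limitation of frozen random stems, since such a network cannot approximate a target of low CP-rank, however large its head.

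We do not raise the exponent of the original bound on exact CP-rank. For $w\le M$ that bound is an equality, by the expansion following thm. 2. For $w>M$, we pass $M^{N/2}$ only under the energy constraint of thm. 2(c). Without that constraint, linear rank methods cannot certify more than $2^NM^{N/2}$ terms (Efremenko et al., 2018). Finally, the constants in thm. 2 are not optimized, so at small widths the informative statements are thms. 1 and 3.

## Appendix A. Generalized Theorems of Robust Network Capacity

The truncated network of Cohen et al. (2016) pools globally in its $q$-th hidden layer. With $Z$ channels in that layer, it outputs a tensor of the form
$$\sum_{z=1}^Z\ \bigotimes_{j=1}^{N/2^{q-1}}\psi^{j,z},\qquad \psi^{j,z}\text{ of order }2^{q-1}.\tag{3}$$
Define $\operatorname{err}^{(q)}_Z$ like $\operatorname{err}_Z$, with the infimum taken over all tensors of this form. The case $q=1$ is CP model.

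**Theorem 4.** *Fix integers $q\ge1$ and $R\ge2$. There is $\ell=\ell(q,R)$ with the following property. Suppose $L\ge\ell$, that $M,r_0,\dots,r_{q-1}\ge2$, and that $1\le r_l\le R^{l+1}$ for all $l<\ell$. Then for almost every stem, shared or not, every nonzero $\mathcal A\in\mathcal U$ satisfies*
$$\operatorname{err}^{(q)}_Z(\mathcal A)\ \ge\ 1-\sqrt{Z\,\kappa_1\cdots\kappa_m}\qquad\text{for all }Z.$$
*Here $\kappa_j\in(0,1)$ is a function of the weights of block $j$, the same function for all $j$ and $N$.*

**Corollary 2.** *Corollary 1 holds for the stems of thm. 4, with the functions $g_{z,i}$ of single patches replaced by arbitrary $L^2$ functions of the consecutive groups of $2^{q-1}$ patches.*

**Theorem 5.** *Thm. 3 holds for $\operatorname{err}^{(q)}_Z$, with the same $\mu$ and $\sigma$, whenever $n:=N/2^q\to\infty$.*

Thus, for orthogonal weights and any fixed accuracy, removing one more layer asymptotically doubles the logarithm of the required width.

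## Appendix B. Proofs

We call $v=(l,j)$ a *node* of level $l$, and write $\pi_{v,\alpha}$, $\phi_{v,\alpha}$ and $U_v$ for its objects. Its children are denoted $u,u'$, and the weight vectors that form $\phi_{u,\alpha},\phi_{u',\alpha}$ are denoted $\mathbf a_\alpha,\mathbf a'_\alpha$. Thus $\pi_{v,\alpha}=\phi_{u,\alpha}\otimes\phi_{u',\alpha}$. Under sharing, $u$ and $u'$ carry the same tensors and $\mathbf a_\alpha=\mathbf a'_\alpha$.

Let $[\cdot]_q$ be the matricization that sends consecutive groups of $2^{q-1}$ modes alternately to rows and columns, so that $[\cdot]_1=[\cdot]$. It maps the tensor in eq. 3 to a matrix of rank at most $Z$. Hence eq. 1 holds for $\operatorname{err}_Z^{(q)}$ and $[\cdot]_q$.

### B.1 Proof of Theorems 1 and 4

We use two known facts.

- **(F1)** If a matrix depends polynomially on parameters and has rank at least $d$ at one point, then it has rank at least $d$ almost everywhere. By Fubini's theorem we may apply this one layer at a time, with the lower layers fixed. All sets involved are semialgebraic, hence measurable.
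- **(F2)** (Cohen et al., 2016, app. B.1.) For $l\ge q$, with or without sharing, almost everywhere
$$\operatorname{rank}[\phi^{l,j,\gamma}]_q\ \ge\ \bar r^{\,2^{l-q}},\qquad \bar r:=\min\{M,r_0,\dots,r_{q-1}\}.$$

To recover (F2) from (F1), take the weight vectors below level $q$ to be $\mathbf e_\gamma$ for $\gamma\le\bar r$ and zero otherwise. Take all-ones vectors at level $q$, and $\mathbf e_1$ above it. The matricization is then a Kronecker power of a matrix of rank $\bar r$.

Let $U$ be a nonzero space of matrices. Elements of $U\otimes U$ are arrays $\Psi(i,j,i',j')$. Let $P$ be the orthogonal projection onto $U\otimes U$, and let $F$ be the isometry $(F\Psi)(i,j,i',j')=\Psi(i',j,i,j')$. Define
$$\kappa(U):=\|PFP\|_{\rm op}\le1 .$$
Parts (i) and (ii) of the next lemma are the case $p=2$ of the bound of Giovannetti et al. (2005).

**Lemma 1.**

*(i) $\|X\|_4^4\le\kappa(U)\|X\|^4$ for all $X\in U$. In particular $\kappa(U)>0$.*

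*(ii) $\kappa(U\odot U')=\kappa(U)\kappa(U')$, where $U\odot U'$ is the span of the Kronecker products.*

*(iii) If every nonzero $X\in U$ has rank greater than $\dim U$, then $\kappa(U)<1$.*

*(iv) If $X_1,\dots,X_w$ is a basis of $U$ whose Gram matrix has least eigenvalue $\lambda$, then $\kappa(U)\le w^2\lambda^{-2}\max_\alpha\|X_\alpha\|_4^4$.*

*Proof.* (i) We have $\|X\|_4^4=\langle X\otimes X,\,F(X\otimes X)\rangle$.

(ii) After reordering indices, the operator $PFP$ of $U\odot U'$ is the tensor product of those of $U$ and $U'$.

(iii) Suppose $\kappa(U)=1$. Then some unit $\Psi\in U\otimes U$ has $\|PF\Psi\|=1$, which forces $F\Psi\in U\otimes U$. Write $F\Psi=\sum_{\alpha=1}^{\dim U}X_\alpha\otimes Y_\alpha$. Then
$$\Psi(i,j,i',j')=\sum_{\alpha=1}^{\dim U}Y_\alpha(i,j')\,X_\alpha(i',j).$$
Fix $(i',j')$ for which the matrix $\Psi(\cdot,\cdot,i',j')$ is nonzero. This matrix lies in $U$, and the formula shows that its rank is at most $\dim U$. This contradicts the hypothesis.

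(iv) A unit vector $\sum c_{\alpha\beta}X_\alpha\otimes X_\beta$ has $\sum c_{\alpha\beta}^2\le\lambda^{-2}$, and so $\sum|c_{\alpha\beta}|\le w/\lambda$. By Hölder's inequality for Schatten norms,
$$|\langle X_\alpha\otimes X_\beta,\,F(X_\gamma\otimes X_\delta)\rangle|=|\operatorname{tr}(X_\alpha X_\gamma^\top X_\beta X_\delta^\top)|\le\max_\alpha\|X_\alpha\|_4^4 .$$
Expanding $\langle\Psi,F\Psi'\rangle$ for unit $\Psi,\Psi'\in U\otimes U$ gives the claim. ∎

Say that a subspace $V$ *separates* matrices $X_1,\dots,X_w$ if the linear map $\mathbf e_\alpha\otimes\mathbf x\mapsto X_\alpha\mathbf x$ is injective on $\mathbb R^w\otimes V$. In that case every nontrivial linear combination of the $X_\alpha$ is injective on $V$, and so has rank at least $\dim V$.

**Lemma 2.** *For almost every stem of width $w$, shared or not, and every node $v$ of level $l$ with $s\le l\le\ell$, the matrices $[\pi_{v,1}],\dots,[\pi_{v,w}]$ are separated by a subspace of dimension $n_l:=r^{2^{l-1}-2^{s-1}}$.*

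*Proof.* We first show that at level $l\le s$, the first columns of the matrices $[\pi_{v,\alpha}]$ span at least $d_l$ dimensions almost everywhere. At level 1 these columns are $a'_{\alpha,1}\mathbf a_\alpha$, which almost everywhere span $r=d_1$ dimensions.

For the step, let $G$ be the matrix formed by the first columns of the $[\pi_{u,\beta}]$, and define $G'$ likewise for $u'$. Both have rank at least $d_l$. The first column of $[\pi_{v,\alpha}]$ is $G\mathbf a_\alpha\otimes G'\mathbf a'_\alpha$. As the weights vary, such vectors span at least $d_l^2$ dimensions without sharing, and at least $d_l(d_l+1)/2$ with sharing. So some choice of weights makes $d_{l+1}$ of the $w$ columns independent, and (F1) applies.

Since $d_s=w$, the line spanned by $\mathbf e_1$ separates the matrices at level $s$. This proves the lemma for $l=s$.

Now let $u,u'$ have level $l\ge s$, and let $V'$ be a subspace of dimension $n_l$ that separates the $[\pi_{u',\beta}]$. Put $Y_\alpha=[\phi_{u,\alpha}]$ and $Y'_\alpha=[\phi_{u',\alpha}]$. The $w\times w$ matrix with rows $\mathbf a'_\alpha$ is almost everywhere invertible, so $V'$ also separates the $Y'_\alpha$. By (F2), each $Y_\alpha$ has rank at least $r^{2^{l-1}}$. A generic subspace $V$ of that dimension therefore meets each $\ker Y_\alpha$ trivially.

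Each $Y_\alpha\odot Y'_\alpha$ is then injective on $V\otimes V'$. The images $Y_\alpha V\otimes Y'_\alpha V'$ form a direct sum, because the spaces $Y'_\alpha V'$ do. Hence $V\otimes V'$ separates the matrices $[\pi_{v,\alpha}]=Y_\alpha\odot Y'_\alpha$. Its dimension is $r^{2^{l-1}}n_l=n_{l+1}$. ∎

**Proof of theorem 1.** Let $V_j$ be the subspace that lemma 2 provides for the node $(\ell,j)$. A tensor product of injective maps is injective, so $V_1\otimes\cdots\otimes V_m$ separates the $w^m$ matrices $\bigodot_j[\pi^{\ell,j,\alpha_j}]$. Every nonzero $\mathcal A\in\mathcal U$ thus has
$$\operatorname{rank}[\mathcal A]\ge n_\ell^m=r^{(1-2^{s-\ell})N/2},$$
which proves (a).

Set $\kappa_j:=\kappa([U^{\ell,j}])$. From $d_{l+1}\le d_l^2$ we get $w=d_s\le r^{2^{s-1}}$. Since $\ell\ge s+2$, every nonzero matrix in $[U^{\ell,j}]$ has rank at least
$$n_\ell\ge r^{3\cdot2^{s-1}}>w=\dim U^{\ell,j}.$$
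Lemma 1(iii) gives $\kappa_j<1$. Parts (i) and (ii) give $\|[\mathcal A]\|_4^4\le\kappa_1\cdots\kappa_m\|\mathcal A\|^4$ on $\mathcal U$, and (b) follows from eq. 1. ∎

With unequal widths the weight matrices need not be invertible. We instead track the span of the low-rank elements and show that it eventually vanishes.

**Proof of theorem 4.** Choose an integer $p\ge\max\{q,2\}$ with
$$2^{2^{p-q}}>R^{3p}\qquad\text{and}\qquad 2^{2^{p-2}}>R^{2p},$$
and set $\ell=2p$. For a node $v$ of level at least $q$, let $B_v$ be the span of all $\psi\in U_v$ with $\operatorname{rank}[\psi]_q\le R^\ell$. Put $\nu_0=1$ and $\nu_{i+1}=\nu_i(\nu_i+3)/2$.

*Claim.* Almost everywhere, at each node $v$ of level $p+i\le\ell$, either $B_v=0$ or $B_v$ has codimension at least $\nu_i$ in $U_v$.

At level $p$ we have $\dim U_v\le R^p$, so every element of $B_v$ has matricization rank at most $R^{3p}$. By (F2), $U_v$ contains an element of larger rank. This proves the case $i=0$.

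For the step, take $\psi\in U_v\subseteq U_u\otimes U_{u'}$ with $\operatorname{rank}[\psi]_q\le R^\ell$. Fixing the indices that belong to $u'$ gives an element of $U_u$ whose matricization is a submatrix of $[\psi]_q$. That element lies in $B_u$. The same holds with $u$ and $u'$ exchanged, so
$$B_v\subseteq B_u\otimes B_{u'} .$$
If $B_u$ or $B_{u'}$ is zero, we are done.

Otherwise, let $\Delta$ be the dimension spanned, modulo $B_u\otimes B_{u'}$, by all possible products $\phi_{u,\alpha}\otimes\phi_{u',\alpha}$ as the weights vary. Without sharing,
$$\Delta=\dim U_u\dim U_{u'}-\dim B_u\dim B_{u'}\ \ge\ \nu_i^2+2\nu_i .$$
With sharing, the products span the symmetric square of $U_u$, so
$$\Delta=\binom{\dim U_u+1}{2}-\binom{\dim B_u+1}{2}\ \ge\ \frac{\nu_i(\nu_i+3)}2 .$$
In both cases $\Delta\ge\nu_{i+1}$. By (F1), the $r_{p+i}$ tensors $\pi_{v,\alpha}$ almost everywhere span $\min\{r_{p+i},\Delta\}$ dimensions modulo $B_u\otimes B_{u'}$. If this minimum is $r_{p+i}$, then $U_v$ meets $B_u\otimes B_{u'}$ trivially and $B_v=0$. If it is $\Delta$, then $B_v$ has codimension at least $\Delta$. This proves the claim.

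We have $\nu_2=5$ and $\nu_{i+1}/2\ge(\nu_i/2)^2$. So at level $\ell$,
$$\nu_p>2^{2^{p-2}}>R^\ell\ge\dim U_v,$$
and the claim forces $B_v=0$. Thus every nonzero element of $U_v$ has matricization rank above $R^\ell\ge\dim U_v$. Also $U_v\ne0$ almost everywhere, by (F2). Lemma 1 and eq. 1 complete the proof, with $\kappa_j=\kappa([U^{\ell,j}]_q)$. ∎

### B.2 Proof of Theorem 2

We use three standard facts about a standard Gaussian vector $\mathbf g$ of any dimension.

- **(G1)** A polynomial $p$ of degree at most 4 satisfies $\mathbb E\,p(\mathbf g)^2\le C\,(\mathbb E|p(\mathbf g)|)^2$. This follows from hypercontractivity.
- **(G2)** If $p$ has degree at most 2 and $\mathbb E\,p(\mathbf g)^2\ge1$, then $\Pr(|p(\mathbf g)|\le\epsilon)\le C\sqrt\epsilon$ (Carbery and Wright, 2001). Hence $\mathbb E|p(\mathbf g)|^{-1/4}\le C$.
- **(G3)** The expected maximum of $K$ many 1-Lipschitz functions of $\mathbf g$ exceeds the largest of their means by at most $\sqrt{2\log K}$. This follows from Gaussian concentration.

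To treat shared and unshared weights together, call a nonnegative random variable $\Xi$ *$K$-tame* if $\mathbb E\,\Xi^{1/K}\le2$. Jensen's and Hölder's inequalities give the following rules, none of which needs independence.

- A $K$-tame variable is $K'$-tame for all $K'\ge K$, and satisfies $\mathbb E\log\Xi\le K\log2$.
- A product of $K_i$-tame variables is $\sum_iK_i$-tame.
- If $\mathbb E\,\Xi^p\le B$ with $p>0$ and $B\ge2$, then $\Xi$ is $(\log_2B)/p$-tame.

All implied constants below are universal. "Conditionally" means given the tensors $\pi_{u,\beta}$ and $\pi_{u',\beta}$. Conditionally, the pairs $(\mathbf a_\alpha,\mathbf a'_\alpha)$ are independent over $\alpha$, and each consists of two standard Gaussian vectors that are either independent or equal.

Let $H_v$ be the Gram matrix of the $\pi_{v,\alpha}$, let $\lambda_1(H_v)\ge\lambda_2(H_v)\ge\cdots$ be its eigenvalues, and let $T_v=\operatorname{tr}H_v$. At level 0, $H_v=I_M$.

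**Lemma 3.** *We have $T_v=w\,\eta_v\,T_uT_{u'}$, where $\eta_v$ and $1/\eta_v$ are $O(1)$-tame. Without sharing, $\mathbb E\log\eta_v\ge-C/w$.*

*Proof.* The identity holds with $\eta_v=\frac1w\sum_\alpha\xi_\alpha\xi'_\alpha$, where $\xi_\alpha=\mathbf a_\alpha^\top H_u\mathbf a_\alpha/T_u$ and $\xi'_\alpha$ is defined likewise. Conditionally, $\xi_\alpha$ is a convex combination of squares of independent standard Gaussians. With $g$ a standard Gaussian, convexity and Cauchy–Schwarz give
$$\mathbb E\,\eta_v\le\mathbb E\,g^4=3,\qquad \mathbb E\,\eta_v^{-1/8}\le\mathbb E|g|^{-1/2}<2 .$$
This proves tameness, and also $\mathbb E\log^2\eta_v\le C$.

Without sharing, $\eta_v$ is conditionally an average of $w$ independent variables with mean 1 and bounded fourth moment. So $\mathbb E\,\eta_v=1$ and $\mathbb E(\eta_v-1)^4\le C/w^2$. Now use the inequality $x-1-\log x\le(x-1)^2(1+|\log x|)$, valid for all $x>0$, followed by Cauchy–Schwarz. ∎

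For a node of level at least 1, put $X_\alpha=[\pi_{v,\alpha}]$ and $S_v=\mathbb E_{\mathbf g}\|\sum_\alpha g_\alpha X_\alpha\|_4^4$, where $\mathbf g$ is an auxiliary Gaussian vector. By Wick's formula, $S_v=S_v^{(1)}+S_v^{(2)}+S_v^{(3)}$, where the three terms are the sums over $\alpha,\beta\in[w]$ of
$$\operatorname{tr}(X_\alpha X_\alpha^\top X_\beta X_\beta^\top),\qquad \operatorname{tr}(X_\alpha X_\beta^\top X_\beta X_\alpha^\top),\qquad \operatorname{tr}(X_\alpha X_\beta^\top X_\alpha X_\beta^\top).\tag{4}$$
Jensen's inequality (conditioning on $g_\alpha$) and Hölder's inequality give
$$\max_\alpha\|X_\alpha\|_4^4\ \le\ S_v\ \le\ 3\Big(\sum_\alpha\|X_\alpha\|_4^2\Big)^2\ \le\ 3w\sum_\alpha\|X_\alpha\|_4^4 .\tag{5}$$

**Lemma 4.** *At level $\ell$, the variable $r^{k/2}S_v/T_v^2$ is $O(k)$-tame. Without sharing,*
$$\mathbb E\log\frac{S_v}{T_v^2}\ \le\ \frac k2\log\Big(\frac1M+\frac1w\Big)+O\Big(\frac kw+1\Big).$$

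*Proof.* At level 1 we have $X_\alpha=\mathbf a_\alpha\mathbf a_\alpha'^\top$. The three traces in eq. 4 are then
$$\langle\mathbf a_\alpha,\mathbf a_\beta\rangle^2\|\mathbf a'_\alpha\|^2\|\mathbf a'_\beta\|^2,\qquad \|\mathbf a_\alpha\|^2\|\mathbf a_\beta\|^2\langle\mathbf a'_\alpha,\mathbf a'_\beta\rangle^2,\qquad \langle\mathbf a_\alpha,\mathbf a_\beta\rangle^2\langle\mathbf a'_\alpha,\mathbf a'_\beta\rangle^2 .$$
With or without sharing, their means are $O(M^3)$ for $\alpha\ne\beta$ and $O(M^4)$ for $\alpha=\beta$. Hence $\mathbb E\,S_v\le Cw^2M^4/r$. Since $T_v=wM^2\eta_v$, the variable $rS_v/T_v^2$ is $O(1)$-tame at level 1.

At higher levels, $\|X_\alpha\|_4^4=\|[\phi_{u,\alpha}]\|_4^4\,\|[\phi_{u',\alpha}]\|_4^4$. The two factors are quartic polynomials in $\mathbf a_\alpha$ and $\mathbf a'_\alpha$, with conditional means $S_u$ and $S_{u'}$. By Cauchy–Schwarz, (G1) and eq. 5, the conditional mean of $S_v$ is at most $Cw^2S_uS_{u'}$. So the last factor in
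$$\frac{S_v}{T_v^2}=\frac{S_u}{T_u^2}\cdot\frac{S_{u'}}{T_{u'}^2}\cdot\frac{S_v}{w^2S_uS_{u'}\,\eta_v^2}$$
is $O(1)$-tame. A block has $k/2$ nodes of level 1 and $k/2-1$ higher nodes. Multiplying over them proves the first statement.

Now assume no sharing, and let $E_l=\max_i|\mathbb E\,S_v^{(i)}|$ at level $l$. The formulas for level 1 give
$$E_1\le w^2M^3+wM^2(M+2)^2\le w^2M^4\Big(\frac1M+\frac1w\Big)\Big(1+\frac6w\Big).$$
Each trace in eq. 4 factors over Kronecker products. At higher levels, the conditional mean of the $i$-th trace is therefore $S_u^{(i)}S_{u'}^{(i)}$ for $\alpha\ne\beta$, and $S_uS_{u'}$ for $\alpha=\beta$. The two subtrees are independent, so $E_{l+1}\le(w^2+8w)E_l^2$. At level $\ell$ this yields
$$\mathbb E\,S_v\le3\,w^{2k-2}M^{2k}\Big(\frac1M+\frac1w\Big)^{k/2}e^{7k/w}.$$
By lemma 3, $\mathbb E\log T_v\ge\log(w^{k-1}M^k)-Ck/w$. Together with $\mathbb E\log S_v\le\log\mathbb E\,S_v$, this proves the second statement. ∎

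Define $\chi_d(v)=T_v/\lambda_d(H_v)$ and $D=\log_2^2(wM)+\ell\log_2w$. The hypothesis $k\ge\log_2^2(wM)$ implies $D\le k+\ell\,2^{\ell/2}=O(k)$.

**Lemma 5.** *At level $\ell$, the variable $\chi_w(v)$ is almost surely finite and $O(D)$-tame.*

*Proof.* Consider integers $d,e,f$ of one of two types:

1. $e=d$ and $f\le\min\{w,\,d(d+1)/2\}$;
2. $e=1$ and $d=f=w$.

We claim that whenever $\chi_d(u)$ and $\chi_e(u')$ are almost surely finite,
$$\chi_f(v)\le\chi_d(u)\,\chi_e(u')\,\Xi,\qquad\text{where $\Xi$ is $O(\log w)$-tame.}\tag{6}$$

Let $\mathbf y_\alpha\in\mathbb R^d$ hold the coordinates of $\mathbf a_\alpha$ along the top $d$ eigenvectors of $H_u$. Let $\mathbf y'_\alpha\in\mathbb R^e$ hold those of $\mathbf a'_\alpha$ along the top $e$ eigenvectors of $H_{u'}$. Under sharing, use the same eigenbasis for both.

In the positive semidefinite order, the Gram matrix of the $\phi_{u,\alpha}$ dominates $\lambda_d(H_u)$ times that of the $\mathbf y_\alpha$, and similarly for $u'$. The matrix $H_v$ is the entrywise product of the Gram matrices of the $\phi_{u,\alpha}$ and the $\phi_{u',\alpha}$. By the Schur product theorem and eigenvalue interlacing,
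$$\lambda_f(H_v)\ge\lambda_d(H_u)\,\lambda_e(H_{u'})\,\lambda_{\min}(\Gamma),$$
where $\Gamma$ is the Gram matrix of the vectors $\mathbf y_\alpha\otimes\mathbf y'_\alpha$ with $\alpha\in[f]$.

Let $\delta_\alpha$ be the distance from the $\alpha$-th of these vectors to the span of the other $f-1$. Choose a unit vector $B\in\mathbb R^d\otimes\mathbb R^e$ orthogonal to those $f-1$ vectors, as a function of them alone. In the shared case of type 1, choose $B$ symmetric. The bounds on $f$ make these choices possible. Then $\delta_\alpha\ge|\langle B,\mathbf y_\alpha\otimes\mathbf y'_\alpha\rangle|$. Given $B$, the second moment of this quadratic polynomial is:

- $1$, without sharing;
- $2+(\operatorname{tr}B)^2$, in the shared case of type 1;
- $1+2B_1^2$, in the shared case of type 2.

So (G2) gives $\mathbb E\,\delta_\alpha^{-1/4}\le C$. In particular $\Gamma$ is almost surely invertible. Since $1/\lambda_{\min}(\Gamma)\le\operatorname{tr}\Gamma^{-1}=\sum_\alpha\delta_\alpha^{-2}$, we get $\mathbb E\,\lambda_{\min}(\Gamma)^{-1/8}\le Cw$. Eq. 6 follows with $\Xi=w\,\eta_v/\lambda_{\min}(\Gamma)$.

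At level 0 we have $\chi_M=M$. Apply type 1 with $(d,f)=(M,d_1)$, and then with $(d,f)=(d_l,d_{l+1})$ up to level $s$. At that level $\chi_w$ is at most $M^{2^s}$ times a product of $2^s-1$ variables, each $O(\log w)$-tame. Since $2^s\le16\log_2w$, it is $O(\log^2(wM))$-tame.

Above level $s$, apply type 2 together with the deterministic bound $\chi_1(u')\le w$. Each further level adds only $O(\log w)$ to the tameness parameter. ∎

**Lemma 6.** *Let $J_v=\sup_{\mathcal X}\sum_\alpha\langle\pi_{v,\alpha},\mathcal X\rangle^2$, where $\mathcal X$ ranges over unit rank-1 tensors. If $w\ge M^2$, then at level $\ell$ the variable $M^kJ_v/T_v$ is $O(k)$-tame.*

*Proof.* For a node $u$ of level $l<\ell$, put $n=2^l$ and
$$\Lambda_u=\sup_{\mathcal X}\Big(\sum_\alpha\langle\phi_{u,\alpha},\mathcal X\rangle^4\Big)^{1/4}.$$
Cauchy–Schwarz gives $J_v\le\Lambda_u^2\Lambda_{u'}^2$.

Take a $1/(2n)$-net of the unit sphere of $\mathbb R^M$ with at most $(5n)^M$ points. Replacing the $n$ factors of $\mathcal X$ by net points, one at a time, changes the quantity under the supremum by at most $\Lambda_u/2$. So $\Lambda_u$ is at most twice the maximum over the at most $(5n)^{nM}$ products of net points.

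For a fixed $\mathcal X$, the $w$ inner products are conditionally independent centered Gaussians of variance at most $J_u$. Their $\ell_4$-norm has mean at most $(3w)^{1/4}\sqrt{J_u}$, and is $\sqrt{J_u}$-Lipschitz in the weights. By (G3) and $M\le\sqrt w$, the conditional mean of $\Lambda_u$ is at most
$$2\sqrt{J_u}\Big((3w)^{1/4}+\sqrt{2nM\log(5n)}\Big)\le Cn\,w^{1/4}\sqrt{J_u}.$$
Hence $\theta_u:=\Lambda_u/(w^{1/4}\sqrt{J_u})$ is $O(l+1)$-tame, and
$$\frac{J_v}{T_v}\le\frac{J_u}{T_u}\cdot\frac{J_{u'}}{T_{u'}}\cdot\frac{\theta_u^2\,\theta_{u'}^2}{\eta_v}.$$
At level 0 the ratio $J/T$ equals $1/M$. Multiplying over the block gives a total tameness parameter of $\sum_{l<\ell}2^{\ell-l}\,O(l+1)=O(k)$. ∎

**Proof of theorem 2.** Let $v=(\ell,j)$. Lemma 1(iv) and eq. 5 give
$$\kappa_j\le w^2\cdot\frac{S_v}{T_v^2}\cdot\chi_w(v)^2 .\tag{7}$$

(a) By eq. 7 and lemmas 4 and 5, $\Xi_j:=r^{k/2}\kappa_j$ is $Ck$-tame. The event $\rho<r/t$ is the event $\prod_j\Xi_j>t^{km/2}$. With sharing all $\Xi_j$ coincide, and Markov's inequality for $\Xi_1^{1/(Ck)}$ bounds its probability by $2t^{-1/(2C)}$. Without sharing they are independent, and Markov's inequality for $\prod_j\Xi_j^{1/(Ck)}$ gives $(2t^{-1/(2C)})^m$.

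(b) The $\kappa_j$ are independent and identically distributed. By lemma 1(i) they lie in $[M^{-k/2},1]$. The law of large numbers gives $\log\rho\to-\frac2k\,\mathbb E\log\kappa_1$. By eq. 7 and lemmas 4 and 5, this limit is at least
$$\log\frac{Mw}{M+w}-O\Big(\frac1w+\frac Dk\Big).$$

(c) Let $\iota_j$ be the largest squared norm of the projection of a unit rank-1 tensor onto $U^{\ell,j}$. Then $\iota_j\le J_v/\lambda_w(H_v)=\chi_w(v)J_v/T_v$. By lemmas 5 and 6, $M^k\iota_j$ is $O(k)$-tame. As in (a), and after decreasing $c$ if necessary, $\prod_j\iota_j\le(t/M)^N$ with probability at least $1-\delta$.

Both a rank-1 tensor and the projection onto $\mathcal U$ factor over the blocks. So on this event, $|\langle\mathcal A,\mathcal B_z\rangle|\le(t/M)^{N/2}\|\mathcal A\|\,\|\mathcal B_z\|$ for all $\mathcal A\in\mathcal U$. The claim follows from
$$\Big\|\mathcal A-\sum_z\mathcal B_z\Big\|^2\ge\|\mathcal A\|^2-2\sum_z|\langle\mathcal A,\mathcal B_z\rangle|\qquad\text{and}\qquad\sum_z\|\mathcal B_z\|\le\beta\sqrt Z\,\|\mathcal A\|.\qquad∎$$

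### B.3 Proof of Theorems 3 and 5

We prove thm. 5, of which thm. 3 is the case $q=1$.

*The optimal approximation.* By induction on eq. 2, the tensors $\{\phi^{l,j,\gamma}\}_\gamma$ are orthonormal at every node, as are $\{\pi^{l,j,\gamma}\}_\gamma$. In particular $\|\mathcal A\|=1$. With $n=N/2^q$, expand
$$\mathcal A=\sum_{\boldsymbol\alpha\in[r]^n}c_{\boldsymbol\alpha}\,\mathcal E_{\boldsymbol\alpha},\qquad \mathcal E_{\boldsymbol\alpha}=\bigotimes_{j=1}^n\pi^{q,j,\alpha_j}.$$
The matrix $[\mathcal E_{\boldsymbol\alpha}]_q$ is the outer product of $\bigotimes_j\phi^{q-1,2j-1,\alpha_j}$ and $\bigotimes_j\phi^{q-1,2j,\alpha_j}$. Both families are orthonormal as $\boldsymbol\alpha$ varies. Up to signs, the expansion is therefore a singular value decomposition of $[\mathcal A]_q$.

Keeping its $Z$ largest terms gives a tensor of the form in eq. 3, and by Eckart–Young no tensor of that form does better. Thus $1-\operatorname{err}_Z^{(q)}(\mathcal A)$ is the sum of the $Z$ largest values of $c_{\boldsymbol\alpha}^2$.

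*The law of a coefficient.* Fix $\boldsymbol\alpha$, and let $\circ$ denote the entrywise product. By eq. 2, $c_{\boldsymbol\alpha}=\langle\mathbf a^L,\mathbf z^{L,1}\rangle$, where
$$\mathbf z^{q,j}=\mathbf e_{\alpha_j},\qquad \mathbf z^{l+1,j}=\big(W^{l,2j-1}\mathbf z^{l,2j-1}\big)\circ\big(W^{l,2j}\mathbf z^{l,2j}\big).$$
These vectors are almost surely nonzero. Given the lower layers, the vectors $W^{l,j}\mathbf z^{l,j}/\|\mathbf z^{l,j}\|$ are independent and uniform on the sphere. So at each of the $n-1$ nodes above level $q$, the squared norm is the product of the children's squared norms and an independent copy of $Q$. Hence $c_{\boldsymbol\alpha}^2$ is distributed as $Q_0Q_1\cdots Q_{n-1}$, with independent factors, where $Q_0\sim u_1^2$ and $Q_i\sim Q$ for $i\ge1$.

*Change of measure.* Each $Q_i$ has mean $1/r$. Let $\zeta_0,\dots,\zeta_{n-1}$ be independent, with $\zeta_i$ distributed as $-\log Q_i$ under the probability measure of density $rQ_i$. Summing over the $r^n$ indices gives
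$$G(x):=\mathbb E\sum_{\boldsymbol\alpha}c_{\boldsymbol\alpha}^2\,\mathbf 1\big[c_{\boldsymbol\alpha}^2\ge e^{-x}\big]=\Pr(\zeta_0+\cdots+\zeta_{n-1}\le x).$$
For $i\ge1$, $\zeta_i$ has mean $\mu$ and variance $\sigma^2$. The variance is finite because $Q\le1$ and $y\log^2y$ is bounded on $(0,1]$. It is positive because $Q$ is almost surely positive and not constant.

At most $Z$ coefficients satisfy $c_{\boldsymbol\alpha}^2\ge1/Z$. Also, any $Z$ coefficients with $c_{\boldsymbol\alpha}^2<e^{-y}/Z$ contribute at most $e^{-y}$ in total. Therefore
$$G(\log Z)\ \le\ 1-\mathbb E\operatorname{err}_Z^{(q)}(\mathcal A)\ \le\ G(\log Z+y)+e^{-y}.$$
Take $y=n^{1/4}$. By the central limit theorem, both sides tend to $\Phi(\tau)$.

*Bounds on $\mu$.* Strict convexity of $y\log y$ and $\mathbb E\,Q=1/r$ give $\mu<\log r$. Jensen's inequality under the density $rQ$ gives $\mu\ge-\log(r\,\mathbb E\,Q^2)$. From $\mathbb E\,u_1^4=3/(r(r+2))$ and $\mathbb E\,u_1^2u_2^2=1/(r(r+2))$ we obtain
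$$r\,\mathbb E\,Q^2=r\cdot\frac{9r+r(r-1)}{r^2(r+2)^2}=\frac{r+8}{(r+2)^2}.\qquad∎$$

### B.4 Proof of Corollaries 1 and 2

Pass to an orthonormal basis of $\operatorname{span}\{f_1,\dots,f_M\}$. This applies one fixed invertible matrix to all the vectors $\mathbf a^{0,j,\gamma}$. The weights of a block still have a joint density, and unshared blocks are still independent and identically distributed. In the new basis, the $L^2$ norm of a score function equals the norm of its coefficient tensor.

Project the approximating function orthogonally onto the space of score functions. This does not increase its distance to $h$. The projection acts on each patch separately, so the projected function has a coefficient tensor of the form in eq. 3, with $q=1$ for corollary 1. By thm. 1 or thm. 4, almost surely the squared distance is at least
$$\big(1-\sqrt{Z\,\kappa_1\cdots\kappa_m}\big)\,\|h\|_{L^2}^2,$$
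simultaneously for all heads and all approximating functions.

With sharing, all $\kappa_j$ equal $\kappa_1<1$, and we take $b=\log(1/\kappa_1)/(2k)$.

Without sharing, the $\kappa_j$ are independent with a common mean $\bar\kappa<1$. By Markov's inequality, $\kappa_1\cdots\kappa_m\le\bar\kappa^{m/2}$ with probability at least $1-\bar\kappa^{m/2}$. We take $b=\log(1/\bar\kappa)/(4k)$. ∎

## Appendix C. Related Work

The models, the odd–even matricization and fact (F2) are due to Cohen et al. (2016). Cohen and Shashua (2017) extended the rank analysis to other partitions of the input. They also studied the normalized $L^2$ distance to a single separable function, and translated the specific lower bounds behind their rank results into lower bounds on that distance. Theirs is the closest earlier work on approximation in these circuits. Buczyńska et al. (2015) and Buczyńska (2018) computed matricization ranks of generic tensors in tree formats, and Khrulkov et al. (2018) proved generic depth efficiency for tensor trains. We are not aware of an earlier constant-error bound for HT model with random weights, or of a bound that holds for all heads.

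In quantum information, the ratio $\|[\mathcal A]\|_4^4/\|\mathcal A\|^4$ is the purity of a reduced state, and its negative logarithm is a Rényi entropy. Rolandi and Wilming (2020) proved that this entropy is extensive for regularly spaced subsystems of generic translation-invariant matrix product states. Haferkamp et al. (2021) obtained a related result for random matrix product states. Through eq. 1, such results give approximation bounds for chain-shaped networks. Computing purities of random tensor networks by fourth moments, as in lemma 4, is a standard method (Hayden et al., 2016), and Lopez-Piqueres et al. (2020) studied random trees by replica techniques. In those works every tensor of the network is random or generic, whereas ours may be adversarial outside the stem.

Uniform bounds over a tensor product of subspaces belong to the study of multiplicativity for quantum channels. The quantity $\kappa$ and its multiplicativity come from Giovannetti et al. (2005). Exponential decay of the overlap with product vectors was shown by Montanaro (2013) for tensor powers of uniformly random subspaces, and by Lancien and Winter (2017) for tensor powers of any complex subspace without product vectors. The general passage from one block to many is therefore known. What we add is the analysis of the structured subspaces that a stem generates, and the recovery of the base $r$ for them.

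Three further techniques are borrowed. The leave-one-out distances in lemma 5 are used as in Bhaskara et al. (2014). The net argument in lemma 6 is the usual one for spectral norms of random tensors (Tomioka and Suzuki, 2014). The last step of app. B.3 follows the normal approximation in source coding (Strassen, 1962).
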